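# Demand Response Signalling beyond Quadratic Costs: Which Cost Curves Make Truth Telling Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aïd, Kowli and Kulkarni showed that, with quadratic costs and utilities, a transmission system operator (TSO) who sells electricity at marginal cost does best by disclosing renewable generation truthfully. We determine exactly which smooth convex costs $f$ have this property in every market of a broad class. A market may have any compactly supported prior and any number of heterogeneous consumers. We require positive interior consumption, convex marginal utilities, and marginal bills that do not rise with renewable output. For consumers who anticipate their effect on the price, truth is always an optimal public signal if and only if $f''$ is non-increasing and log-convex. With private signals and quadratic utilities, it is always optimal if and only if $f$ is quadratic. For price takers, the condition in both cases is that $f''$ be non-increasing. For affine tariffs and quadratic utilities we also find, for any smooth convex cost, the exact slope up to which truth is optimal under every prior.

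**Keywords:** Bayesian persuasion, demand response, marginal cost pricing, full disclosure, private signals

## 1. Introduction

A system operator usually knows more about the coming wind and solar output than its customers do, and alert programs pass on some of this knowledge so that load can adjust. The alerts also move the operator's revenue. A regulator therefore needs to know which tariffs make honest alerts worthwhile for the operator.

Aïd, Kowli and Kulkarni [1] studied this question in a linear-quadratic persuasion model. Their main result is that marginal cost pricing makes truth telling optimal. They note that real marginal cost curves are not affine, while their proof relies on consumption being an affine function of the posterior mean. We drop the quadratic cost and ask how much of the result survives.

### 1.1 Main contributions

We characterize the costs $f$ for which marginal cost pricing makes truth optimal in *every* market satisfying the assumptions of Section 2. Consumers may be strategic, as in [1], or price takers.

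| | Public signals, convex marginal utilities (Theorem 3.1) | Private signals, quadratic markets (Theorem 3.4) |
|---|---|---|
| Strategic consumers | $f''$ non-increasing and log-convex | $f''$ constant |
| Price takers | $f''$ non-increasing | $f''$ non-increasing |

Each entry is necessary and sufficient. The first extends the main result of [1] to an infinite-dimensional family of costs, with heterogeneous non-quadratic consumers, and shows that the family cannot be enlarged. A marginal cost curve that steepens anywhere lies outside it. If the curve steepens enough and consumers are price takers with linear demand, truth is even the worst public policy (Proposition 3.2).

We also extend the overpricing threshold of [1]. For affine tariffs and quadratic utilities, Theorem 3.3 gives the exact threshold for an arbitrary smooth convex cost, with private signals allowed.

We do not treat binding consumption limits, and we do not compute the optimal policy when truth fails.

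### 1.2 Related works

The persuasion framework is due to Kamenica and Gentzkow [4]. For one receiver with nonlinear preferences, Kolotilin, Corrao and Wolitzky [5] show that full disclosure is optimal exactly when no pair of states is worth pooling, extending Rayo and Segal [10]. For one consumer, our Lemma A.1 is a local form of that test. Catonini and Stepanov [3] give a sufficient condition on the primitives, again for one receiver. The sufficiency part of Theorem 3.1 for a single strategic consumer is essentially an instance of their condition, and we claim no novelty for that case. With several strategic consumers, the response is an equilibrium that depends on two nonlinear posterior moments, and we need a different argument.

Information design with private signals is best understood in linear-quadratic games [2, 7, 11]. Smolin and Yamashita [11] certify optimality in smooth games by attaching multipliers to the players' first-order conditions. They also study targeted disclosure, in which only some players are informed. Our counterexamples use both ideas.

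Kuwahara [6] characterizes the demand curves for which public information helps a monopolist's customers, a question of the same type in a different model. In demand response, Munif et al. [8] study messages from consumers to an aggregator, with quadratic costs and utilities. We know of no earlier version of the characterizations above.

## 2. Model

Renewable generation $q$ has a common prior on a compact interval $K$. Consumer $i=1,\dots,n$ chooses a consumption $y_i$ in an open interval $A_i\subset(0,\infty)$. Total consumption is $Y=\sum_i y_i$ and the imbalance is $x=Y-q$.

The TSO covers the imbalance at cost $f(x)$, where $f$ is $C^4$ with $f''>0$ on an open interval $I$. We require the range of imbalances $J:=A_1+\dots+A_n-K$ to lie in $I$. The unit price is $p(x)$, and $p=f'$ except in Section 3.2. Consumer $i$ receives $v_i(y_i)-p(x)y_i$, and the TSO receives
$$V(x,q):=(x+q)\,p(x)-f(x).$$

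The TSO commits to a policy, which is a conditional distribution of messages $(\tilde q_1,\dots,\tilde q_n)$ given $q$. Consumer $i$ sees only $\tilde q_i$, and we write $\mathbb E_i=\mathbb E[\,\cdot\mid\tilde q_i]$. A policy is *public* if all messages coincide. *Truth* is the policy $\tilde q_i=q$, and *silence* sends a constant message.

Let $\theta=1$ if consumers are strategic and $\theta=0$ if they take the price as given. An *equilibrium* is a profile of strategies $y_i(\tilde q_i)$, each with values in a compact subset of $A_i$, such that
$$v_i'(y_i)=\mathbb E_i\big[p(x)+\theta y_i\,p'(x)\big],\qquad i=1,\dots,n. \tag{1}$$
We call these data a *market* if the following hold.

- **(A1)** Each $v_i$ is $C^2$, with $v_i''<0$ and $v_i'$ convex.
- **(A2)** $p'(z)+\theta y\,p''(z)\ge0$ for all $i$, $y\in A_i$ and $z\in J$.
- **(A3)** For each $q\in K$, an equilibrium exists when $q$ is commonly known.

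Assumption (A2) says that the marginal bill $p+\theta yp'$ does not rise with renewable output. It is the buyers' version of Novshek's condition [9], and it is automatic if $\theta=0$ or $p$ is affine. Under (A1) and (A2) each consumer's problem is strictly concave, so (1) characterizes best responses.

A market is *quadratic* if $v_i'(y)=\alpha_i-c_iy$ with $c_i>0$, and $p\le\alpha_i$ on $J$. The last condition says that no feasible price exceeds a consumer's choke price. The cost $f$ of a quadratic market need not be quadratic.

The equilibrium under truth is unique. To see this, take full-information equilibria $(y_i)$ and $(\hat y_i)$ at states $q$ and $\hat q$, with imbalances $x\ge\hat x$. If $y_i>\hat y_i$ for some $i$, then (A2) gives
$$v_i'(y_i)=p(x)+\theta y_ip'(x)\ge p(\hat x)+\theta\hat y_ip'(\hat x)=v_i'(\hat y_i),$$
which contradicts (A1). So $y_i\le\hat y_i$ for all $i$. Hence $q\le\hat q$, with equality only if the two equilibria coincide.

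We write $y_i^*(q)$ and $x^*(q)$ for this equilibrium. The same argument shows that $y_i^*$ is non-decreasing, so it is measurable with values in a compact subset of $A_i$.

Let $\Pi^*=\mathbb E\,V(x^*,q)$ be the TSO's payoff under truth, and let $\Pi=\mathbb E\,V(x,q)$ be its payoff in an equilibrium of some policy. Truth is *optimal* in a class of policies if $\Pi\le\Pi^*$ for every equilibrium of every policy in the class.

**Remark 2.1 (The model of [1]).** In [1], $\theta=1$, policies are public, $f$ is quadratic and $v_i(y)=u_iy-\frac12c_i(y_i^0-y)^2$. Consumption there may have either sign. Theorem 3.3 allows this as well.

## 3. Results

### 3.1 Which costs make truth telling optimal?

Let $D_f(x,\xi):=f(x)-f(\xi)-f'(\xi)(x-\xi)$, which is positive unless $x=\xi$. When $p=f'$, expanding both sides shows that
$$V(\xi,q)-V(x,q)=D_f(x,\xi)+(x+q)\big(p(\xi)-p(x)\big). \tag{2}$$
With $\xi=x^*$, this shows that the TSO can gain from a public garbling only if some message makes the expected price higher than it would be under truth.

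**Theorem 3.1.** *Let $p=f'$.*

*(i) For $\theta=1$, truth is optimal among public policies in every market if and only if*
$$f'''\le0\quad\text{and}\quad f''f''''\ge(f''')^2\quad\text{on } I,$$
*that is, if and only if $f''$ is non-increasing and log-convex.*

*(ii) For $\theta=0$, the same holds if and only if $f'''\le0$ on $I$.*

*When the relevant condition holds, every equilibrium of a public policy satisfies*
$$\Pi^*-\Pi\ \ge\ \mathbb E\,D_f(x,x^*). \tag{3}$$
*When it fails, silence is strictly better than truth in some quadratic market with one consumer and a two-point prior.*

*Proof of sufficiency.* Condition on the public message, and let $\mathbb E$ denote the posterior expectation. The $y_i$ are now constants. Put $P=p(x)$ and $P^*=p(x^*)$. By (2) and $Y>0$, inequality (3) follows once we prove
$$\mathbb E P\le\mathbb E P^*. \tag{4}$$

*Step 1: combining the first-order conditions.* Let $c_i:=-v_i''(y_i)>0$, and for $z\in J$ define
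$$m_i(z):=p(z)+\theta y_ip'(z)-v_i'(y_i),\qquad \kappa_i(z):=\frac{p'(z)}{c_i+\theta p'(z)}.$$
By (A2), $m_i$ is non-decreasing. By (1), $\mathbb E\,m_i(x)=0$, so $m_i$ vanishes at some $t_i\in J$. Since $p'$ is non-increasing, so is $\kappa_i$. Treating $z\ge t_i$ and $z\le t_i$ separately, we get
$$\kappa_i(z)m_i(z)\le\kappa_i(t_i)m_i(z),\qquad z\in J. \tag{5}$$

Convexity of $v_i'$ gives $v_i'(y_i^*)-v_i'(y_i)\ge c_i(y_i-y_i^*)$. Since $v_i'(y_i^*)=p(x^*)+\theta y_i^*p'(x^*)$, it follows that
$$m_i(x^*)\ge\big(c_i+\theta p'(x^*)\big)(y_i-y_i^*).$$
Now $x-x^*=\sum_i(y_i-y_i^*)$, so concavity of $p$ and (5) yield
$$P-P^*\le p'(x^*)(x-x^*)\le\sum_i\kappa_i(x^*)m_i(x^*)\le M(P^*), \tag{6}$$
where $M:=\sum_i\kappa_i(t_i)\,m_i\circ p^{-1}$ on the interval $p(J)$. The function $M$ does not depend on $q$, and $\mathbb E\,M(P)=0$.

*Step 2: the shape of $M$.* We have
$$M'(p(z))=\sum_i\kappa_i(t_i)\Big(1+\theta y_i\frac{p''(z)}{p'(z)}\Big).$$
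This is non-negative by (A2). If $\theta=0$, it is constant. If $\theta=1$, it is non-decreasing, because $y_i>0$ and $p'$ is log-convex. Thus $M$ is non-decreasing and convex. Since $\mathbb E\,M(P)=0$, it has a zero $P_0\in p(J)$.

*Step 3: comparing prices.* Fix a state. The continuous map $r\mapsto r+M(r)$ is strictly increasing. It sends $P_0$ to $P_0$ and $P$ to $P+M(P)$, and $P$ lies between these two images. So there is an $r$ between $P_0$ and $P$ with
$$r+M(r)=P.$$
By (6), $P\le P^*+M(P^*)$, so $r\le P^*$. Hence $P-P^*\le P-r=M(r)$.

By convexity,
$$M(P)\ge M(r)+M'(r)(P-r)=\big(1+M'(r)\big)M(r)\ge\big(1+M'(P_0)\big)M(r).$$
The last inequality holds because $M'(r)-M'(P_0)$ and $M(r)$ are both non-negative if $r\ge P_0$, and both non-positive otherwise. Therefore, in every state,
$$\big(1+M'(P_0)\big)(P-P^*)\le M(P).$$
Taking expectations gives (4).

*Proof of necessity.* We apply Lemma A.1 with $n=1$. Given $t\in I$, $c_1>0$ and $\bar y_1>0$ with $p'(t)+\theta\bar y_1p''(t)>0$, it provides the required market whenever the index $g$ in (9) is positive. We use its notation and evaluate all functions at $t$.

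Suppose that $p''(t)>0$ for some $t$. Take $\bar y_1=1$ and let $c_1\to\infty$. Then $\sigma_1\to0$ and $\sigma_1'\to0$, so $g\to2p''/p'>0$. This applies to both values of $\theta$.

It remains to treat $\theta=1$ when $p''\le0$ on $I$ and $p'p'''<(p'')^2$ at some $t$. Here $p''(t)<0$: otherwise $t$ would maximize $p''$, so $p'''(t)=0$ and both sides would vanish. Let $c_1\downarrow0$ and $\bar y_1\uparrow-p'/p''$. Then $\sigma_1\to0$ and $\sigma_1'\to p''/p'-p'''/p''$. Hence
$$g\longrightarrow 2\,\frac{p'p'''-(p'')^2}{p'p''}>0.\qquad\square$$

**Remark 3.1 (Examples).** Condition (i) holds for quadratic costs, for $f''(x)=\beta+e^{-x}$ with $\beta\ge0$, and for $f(x)=x\log x$. Among the powers $x^r$ with $r>1$ on $(0,\infty)$, it holds exactly when $r\le2$. Whenever it holds, (3) shows that every optimal public policy induces the full-information total consumption almost surely.

For steepening marginal costs the ranking of policies can be reversed.

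**Proposition 3.2.** *Let $\theta=0$ and $p=f'$. Consider a quadratic market and put $d=\sum_i1/c_i$. Suppose that $p'\le B$ and $p''\ge\gamma>0$ on $J$, and that $\gamma Y\ge dB^2$ for all $Y\in A_1+\dots+A_n$. Then every equilibrium of a public policy satisfies $\Pi\ge\Pi^*$.*

*Proof.* Condition on the message and define $t$ by $p(t)=\mathbb E\,p(x)$. Put $\delta=x-x^*$ and $\Delta=p(x)-p(x^*)$. By (1), $\delta=d\,(p(x^*)-p(t))$. So $x^*$ lies between $t$ and $x$, $|x^*-t|\ge|\delta|/(dB)$, and $\mathbb E\delta=-d\,\mathbb E\Delta$. Consequently
$$\big(1+dp'(t)\big)\mathbb E\Delta=\mathbb E\int_{x^*}^{x}\big(p'(z)-p'(t)\big)\,\mathrm dz\ \ge\ \gamma\Big(\frac12+\frac1{dB}\Big)\mathbb E\delta^2.$$
Since $1+dp'(t)\le2+dB$, we get $\mathbb E\Delta\ge\gamma\,\mathbb E\delta^2/(2dB)$. Thus $Y\,\mathbb E\Delta\ge\frac B2\mathbb E\delta^2\ge\mathbb E\,D_f(x,x^*)$, and (2) gives the claim. $\square$

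**Remark 3.2 (Inelastic demand).** With positive prices and a narrow operating range, the hypothesis says roughly that the demand elasticity $dp/Y$ is below $pp''/(p')^2$. For an exponential marginal cost this bound equals one, so the reversal does not need extreme parameters.

**Remark 3.3 (Rebate contracts).** Suppose instead that consumer $i$ buys a baseline $y_i^0$ for a fixed sum and is *paid* $f'(x)$ per unit of reduction $a_i=y_i^0-y_i>0$. Up to constants, the payoffs are those of our model with actions $a_i$, state $\sum_iy_i^0-q$, cost $z\mapsto f(-z)$ and utilities $a\mapsto v_i(y_i^0-a)$. If (A1)–(A3) are imposed on these reflected data, Theorem 3.1 holds with $f'''\ge0$ in place of $f'''\le0$. Under a rebate contract, an exponential marginal cost therefore does make truth an optimal public policy.

### 3.2 Affine tariffs that depart from marginal cost

In this subsection $I=A_i=\mathbb R$, and $f$ is any convex $C^2$ function. The tariff is $p(x)=k+bx$ with $b>0$, and $v_i'(y)=\alpha_i-c_iy$ with $c_i>0$. We impose no bound on prices. Define
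$$\sigma_i:=\frac{b}{c_i+\theta b},\qquad S:=\sum_i\sigma_i.$$

**Theorem 3.3.** *In this setting the following are equivalent.*

*(a) The slope satisfies*
$$b\le\Big(1+\frac S2\Big)\inf_{\mathbb R}f''. \tag{7}$$

*(b) For every compactly supported prior, truth is optimal among all policies, public or private.*

*(c) For every two-point prior, truth is at least as good as silence.*

*Proof.* Take an equilibrium of any policy and put $x_i:=\mathbb E_i\,x$. By (1), $Y=Y_0-\sum_i\sigma_ix_i$, where $Y_0=\sum_i(\alpha_i-k)/(c_i+\theta b)$. Hence $x+\sum_i\sigma_ix_i=Y_0-q$. Under truth the left side equals $(1+S)x^*$, so
$$x^*=\frac{x+\sum_i\sigma_ix_i}{1+S}.$$
In particular $\mathbb Ex=\mathbb Ex^*$. Using $\mathbb E[xx_i]=\mathbb Ex_i^2$, we obtain
$$\Pi^*-\Pi=\mathbb E\Big[f(x)-f(x^*)+b\sum_i\sigma_ix_i^2-bS(x^*)^2\Big]$$
and
$$(1+S)^2\,\mathbb E(x^*)^2=\mathbb E\Big[x^2+2\sum_i\sigma_ix_i^2+\Big(\sum_i\sigma_ix_i\Big)^2\Big].$$
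Put $h(z):=f(z)-bz^2/(2+S)$. Since $S+\frac1{2+S}=\frac{(1+S)^2}{2+S}$, these two identities combine to give
$$\Pi^*-\Pi=\mathbb Eh(x)-\mathbb Eh(x^*)+\frac b{2+S}\sum_{i<j}\sigma_i\sigma_j\,\mathbb E(x_i-x_j)^2. \tag{8}$$

Condition (a) says that $h$ is convex. The variable $x^*$ is a convex combination of $x$ and conditional expectations of $x$, so Jensen's inequality gives $\mathbb Eh(x^*)\le\mathbb Eh(x)$. By (8), (a) implies (b). Clearly (b) implies (c).

If (a) fails, $h$ is strictly concave near some point $t$. Choose the prior so that $x^*=t\pm\varepsilon$ with equal probabilities. Under silence, $x_i=t$ and $x=t\pm(1+S)\varepsilon$. For small $\varepsilon$ the right side of (8) is negative, so (c) fails. $\square$

**Remark 3.4 (The threshold of [1]).** For $n=\theta=1$ and $f''\equiv\beta$, condition (7) reads $b^2+(c_1-\frac32\beta)b-\beta c_1\le0$. This is the threshold of [1, Proposition 3.2]. The multi-consumer condition printed in [1] has the average $S/n$ in place of $S$. Differentiating the payoffs stated there gives (1), and hence the sum.

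### 3.3 Multiple consumers with private messages

We return to $p=f'$ and let the TSO send different messages to different consumers.

**Theorem 3.4.** *Let $p=f'$.*

*(i) For $\theta=1$, truth is optimal among all policies in every quadratic market if and only if $f$ is quadratic on $I$.*

*(ii) For $\theta=0$, the same holds if and only if $f'''\le0$ on $I$.*

*When the relevant condition fails, there is a quadratic market in which the TSO strictly gains by leaving one consumer uninformed and telling the others, if any, the truth.*

*Proof.* (i) Sufficiency follows from Theorem 3.3 with $b=f''$, because the equilibrium conditions (1) are the same.

If $p''$ is positive somewhere, Theorem 3.1 supplies the counterexample. Otherwise a non-quadratic $f$ has $p''(t)<0$ at some $t$. Apply Lemma A.1 with $n=N+1$ and
$$\bar y_i=N^{-1/2}\ \text{ for all } i,\qquad c_1=N^{-1/2},\qquad c_j=Np'(t)\ \text{ for } j\ge2.$$
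The condition $p'(t)+\bar y_ip''(t)>0$ holds for large $N$. As $N\to\infty$ we have $\bar Y\to\infty$ and, at $t$,
$$\sigma_1\to1,\qquad \sigma_1'\to-\frac{p''}{p'},\qquad \sum_{j\ge2}\sigma_j\to1,\qquad \sum_{j\ge2}\sigma_j'\to\frac{p''}{p'}.$$
So $H\to3$, $H'\to0$ and $\lambda\to\frac13$. Therefore
$$g\longrightarrow\Big(\frac53-2\Big)\frac{p''}{p'}>0.$$

(ii) Necessity follows from Theorem 3.1. For sufficiency, we write the outcome of a private policy as an average of $n$ fictitious outcomes. In the $i$-th of these, the whole market acts on consumer $i$'s price forecast.

Let $d=\sum_i1/c_i$ and $w_i=1/(dc_i)$, so that $\sum_iw_i=1$. For $z\in J$ put
$$\eta(z):=\sum_j\frac{\alpha_j-p(z)}{c_j}\ge0,\qquad Q(z):=\eta(z)-z.$$
The function $Q$ is strictly decreasing. Define $W$ on the interval $Q(J)$ by $W(Q(z))=V(z,Q(z))$. Since $Q(x^*)=q$, we have $\Pi^*=\mathbb E\,W(q)$. Differentiation gives
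$$W'(Q(z))=p(z)-\eta(z)\,\frac{p'(z)}{1+dp'(z)}.$$
The subtracted term is a product of two non-negative, non-increasing functions. So the right side increases in $z$, and $W$ is concave.

Take any equilibrium and define $t_i\in J$ by $p(t_i)=\mathbb E_i\,p(x)$. By (1), $Y=\sum_iw_i\eta(t_i)$. The fictitious states $q_i:=\eta(t_i)-x$ therefore satisfy $\sum_iw_iq_i=q$.

Since $\eta$ is decreasing, $q_i$ lies between $Q(x)$ and $Q(t_i)$. Thus $q_i=Q(\xi_i)$ for some $\xi_i$ between $x$ and $t_i$, and $x-\xi_i=d\,(p(\xi_i)-p(t_i))$. As $p$ is increasing and concave,
$$p(x)-p(\xi_i)\le dp'(\xi_i)\big(p(\xi_i)-p(t_i)\big)\le dp'(t_i)\big(p(\xi_i)-p(t_i)\big).$$
Equivalently,
$$p(x)-p(t_i)\le\big(1+dp'(t_i)\big)\big(p(\xi_i)-p(t_i)\big).$$
Applying $\mathbb E_i$ gives $\mathbb E_i\,p(\xi_i)\ge p(t_i)=\mathbb E_i\,p(x)$.

By (2),
$$W(q_i)-V(x,q_i)=D_f(x,\xi_i)+\eta(t_i)\big(p(\xi_i)-p(x)\big).$$
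The factor $\eta(t_i)$ is non-negative and determined by $\tilde q_i$, so $\mathbb E\,V(x,q_i)\le\mathbb E\,W(q_i)$. Finally, $V(x,\cdot)$ is affine and $W$ is concave, so
$$\Pi=\sum_iw_i\,\mathbb E\,V(x,q_i)\le\mathbb E\sum_iw_iW(q_i)\le\mathbb E\,W(q)=\Pi^*.\qquad\square$$

**Remark 3.5 (Requiring public alerts).** For a cost such as $x^{3/2}$ and strategic consumers, truth is the best public policy in every market, yet selective disclosure beats it in some. A rule that alerts be broadcast to everyone can thus be what makes truth optimal. This effect is absent from the linear-quadratic model.

## Appendix A. Proof that withholding information can pay

Let $p=f'$. Fix $t\in I$ and numbers $c_i,\bar y_i>0$ with $p'(t)+\theta\bar y_ip''(t)>0$ for $i=1,\dots,n$. Put $\alpha_i:=p(t)+(c_i+\theta p'(t))\bar y_i$ and
$$\eta_i(z):=\frac{\alpha_i-p(z)}{c_i+\theta p'(z)},\qquad\sigma_i:=-\eta_i'.$$
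Thus $\eta_i(z)$ is the demand at imbalance $z$ of an informed consumer with $v_i'(y)=\alpha_i-c_iy$, and $\eta_i(t)=\bar y_i$. Differentiation gives
$$\sigma_i=\frac{p'+\theta\eta_ip''}{c_i+\theta p'},\qquad \sigma_i'=\frac{(1-2\theta\sigma_i)p''+\theta\eta_ip'''}{c_i+\theta p'}.$$
Let $H:=1+\sum_i\sigma_i$, $\bar Y:=\sum_i\bar y_i$ and $\lambda:=\sigma_1(t)/H(t)$. With all functions evaluated at $t$, define
$$g:=(2-\lambda)\Big(\frac{p''}{p'}-\frac{H'}{H}-\frac{H-1}{\bar Y}\Big)+\frac{\sigma_1}{\bar Y}-\frac{2\theta p''}{c_1+\theta p'}. \tag{9}$$

**Lemma A.1.** *If $g>0$, there is a quadratic market with these $n$ consumers and a two-point prior with the following property. The policy that tells consumer 1 nothing and reveals $q$ to the others has a unique equilibrium, and in it $\Pi>\Pi^*$.*

*Proof.* *The market.* Put $\eta=\sum_i\eta_i$ and $Q(z)=\eta(z)-z$, so that $Q'=-H$. Choose short open intervals $A_i$ around $\bar y_i$ and a short compact interval $K$ centred at $Q(t)$. By continuity we may assume that $J\subset I$, that (A2) holds, and that $\sigma_i>0$ and $p<\alpha_i$ on $J$. Shrink $K$ further so that the local inverse $Q^{-1}$ is defined on $K$ and $\eta_i(Q^{-1}(q))\in A_i$ there. Then (A3) holds, with $x^*=Q^{-1}(q)$.

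The full-information payoff $W(q)=V(x^*(q),q)$ satisfies
$$W'(Q(z))=p(z)-\varphi(z),\qquad \varphi:=\eta p'/H>0.$$
At $t$ we have $\varphi'/\varphi=p''/p'-H'/H-(H-1)/\bar Y$ and $\lambda p'/\varphi=\sigma_1/\bar Y$. So (9) can be written as
$$\varphi g=(2-\lambda)\varphi'+\lambda p'-\frac{2\theta\varphi p''}{c_1+\theta p'}. \tag{10}$$

*The gain in each state.* Suppose that consumer 1 chooses $\bar y_1$ and the others are informed. An imbalance $z$ near $t$ then arises in the state
$$q(z):=Q(z)+\bar y_1-\eta_1(z).$$
Here $q'=-\tau$, where $\tau:=H-\sigma_1\ge1$. Let $\xi(z):=Q^{-1}(q(z))$, so that $\xi(t)=t$ and $\xi'(t)=1-\lambda$.

The TSO's gain over truth in this state is $\Gamma(z):=V(z,q(z))-W(q(z))$. It is $C^2$, with $\Gamma(t)=0$ and
$$\Gamma'=H\varphi+(\bar y_1-\eta_1)p'-\tau\,\big[p-p\circ\xi+\varphi\circ\xi\big].$$
Using $\tau(t)=(1-\lambda)H(t)$, we find
$$\Gamma'(t)=\sigma_1\varphi,\qquad \Gamma''(t)=\sigma_1'\varphi+\sigma_1\big[(2-\lambda)\varphi'+\lambda p'\big].$$

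*Consumer 1's incentive.* Condition (1) for consumer 1 reads $\mathbb E\,m(x)=0$, where
$$m(z):=p(z)+\theta\bar y_1p'(z)-v_1'(\bar y_1)=\big(c_1+\theta p'(z)\big)\big(\bar y_1-\eta_1(z)\big).$$
We have $m(t)=0$ and
$$m'(t)=(c_1+\theta p')\sigma_1>0,\qquad m''(t)=2\theta p''\sigma_1+(c_1+\theta p')\sigma_1'.$$
Let $\mu:=\varphi(t)/(c_1+\theta p'(t))$. Then $\Gamma-\mu m$ and its first derivative vanish at $t$. By (10), its second derivative there is $\sigma_1\varphi g>0$. So $\Gamma-\mu m>0$ on a punctured neighbourhood of $t$.

*The prior.* Pick $z_-<t<z_+$ close to $t$. Since $m(z_-)<0<m(z_+)$, there is a random variable $Z$ on $\{z_-,z_+\}$ with $\mathbb E\,m(Z)=0$. Take the law of $q(Z)$ as the prior. The strategies $y_1=\bar y_1$ and $y_j=\eta_j(Z)$ for $j\ge2$ produce the imbalance $Z$ and satisfy (1). Moreover
$$\Pi-\Pi^*=\mathbb E\,\Gamma(Z)=\mathbb E\big[\Gamma(Z)-\mu m(Z)\big]>0.$$

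*Uniqueness.* In any equilibrium of this policy, $x-\sum_{j\ge2}\eta_j(x)=y_1-q$. The left side is strictly increasing on $J$, so a larger $y_1$ gives a larger $x$ in both states. By (A2) this cannot lower the right side of (1) for consumer 1, while by (A1) it strictly lowers the left side. Hence only one value of $y_1$ is possible, and it determines the others. $\square$

## References

[1] R. Aïd, A. Kowli and A. A. Kulkarni. Signalling for electricity demand response: When is truth telling optimal? arXiv:2302.12770, 2023.

[2] D. Bergemann and S. Morris. Robust predictions in games with incomplete information. *Econometrica*, 81(4), 2013.

[3] E. Catonini and S. Stepanov. On the optimality of full disclosure. Preprint, 2022.

[4] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6), 2011.

[5] A. Kolotilin, R. Corrao and A. Wolitzky. Persuasion and matching: Optimal productive transport. *Journal of Political Economy*, 133, 2025. arXiv:2311.02889.

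[6] K. Kuwahara. When public information helps consumers. arXiv:2601.04942, 2026.

[7] M. Miyashita and T. Ui. LQG information design. arXiv:2312.09479, 2023.

[8] H. Munif, C. Zhang, S. Lasaulce, O. Beaude, V. S. Varma, M. Ghogho and H. V. Poor. Pricing for information revelation in demand response: A strategic communication approach. arXiv:2603.03560, 2026.

[9] W. Novshek. On the existence of Cournot equilibrium. *Review of Economic Studies*, 52(1), 1985.

[10] L. Rayo and I. Segal. Optimal information disclosure. *Journal of Political Economy*, 118(5), 2010.

[11] A. Smolin and T. Yamashita. Information design in smooth games. TSE Working Paper 25-1671, 2025. arXiv:2202.10883.
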